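# Sharp Limits for Combining Normal Confidence Distributions with Exact Low-dimensional Marginals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $K$ independent sites reports a normal confidence distribution for the same $p$-dimensional parameter. Suppose that every $q$-dimensional marginal of every report is exact, conditionally on its own covariance matrix. We determine how many sites a combined joint confidence distribution must give up. Let $r=\lceil p/q\rceil$. For $K\ge r$ we construct a rule with calibration error at most $\delta$ that retains, for all contrasts at once, the precision of all but the $r-1$ sites that are most precise for the contrast. Its standard deviations are inflated by a factor of order $p^{5/2}\delta^{-1}\log^{1/2}(2pK/\delta)$. If $q<p$, $K\ge r+q-1$ and the covariance matrices are unrestricted, no rule with calibration error below $1/2$ can give up fewer sites, whatever inflation factor is allowed. We also treat reports with $q=1$, exact confidence ellipsoids and eigenvalues in $[1,\kappa]$. Among asymptotically calibrated rules with bounded output covariance, the best worst-case efficiency as $p\to\infty$ and then $K\to\infty$ is $4\kappa/(1+\kappa)^2$, and the unweighted average attains it. Finally, we answer negatively a question of Singh, Xie and Strawderman on combining joint confidence distributions one contrast at a time.

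## 1. Introduction

In divide-and-combine inference, every site analyzes its own sub-dataset and passes a summary to a center. A confidence distribution is an attractive summary because its validity is defined without reference to the analysis that produced it [18]. For a scalar parameter, this validity is all that the center needs. Singh, Xie and Strawderman [13] showed that independent exact confidence distributions can always be merged into an exact one.

For a vector parameter, the usual method is to multiply normal confidence densities [8], which amounts to weighting by inverse covariance matrices. Tang, Zhou and Song [15] developed this method for bias-corrected lasso estimators in generalized linear models. They presented matrix weighting as a feature that separates it from the arithmetic average of Battey et al. [2]. Like the theory it builds on [16, 19], their limit theorem concerns a fixed number $q$ of linear combinations. The estimator that they compute takes $q=p$, so that one joint distribution serves all later questions. This raises a basic problem. When the reports are known to be valid only through their $q$-dimensional marginals, which joint conclusions can the center draw?

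A version of the problem was posed in [14]. That paper defines joint confidence distributions through their linear marginals, proposes to combine them contrast by contrast, and asks whether the results belong to a joint distribution. Later work has taken other routes. The efficiency results of [7, 8, 15] use the models behind the reports. The method of [9] combines depth-based $p$-value functions and yields confidence regions. Hull methods [4] turn independent estimators into rectangular regions. The negative result of [3] concerns the probabilities that a distribution assigns to general sets, and does not address the combination of linear marginals. We know of no earlier limit that applies to all rules for combining such reports.

We obtain three answers.

1. In every dimension $p\ge2$, a continuous contrast-by-contrast recipe always produces a joint distribution only if it returns one fixed site (Proposition 1).
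2. Among arbitrary randomized rules for normal reports with conditionally exact $q$-dimensional marginals, the price of a joint distribution is exactly $\lceil p/q\rceil-1$ sites per contrast (Theorems 2 and 3). Here precision is compared up to a factor that does not depend on the reports, the covariance matrices are unrestricted, the calibration error lies in $(0,1/2)$, and $K\ge\lceil p/q\rceil+q-1$. For $q=1$ and $K\le p$, only the precision of the least precise site can be guaranteed.
3. For $q=1$, a loss remains in high dimension even with bounded spectra and exact confidence ellipsoids (Theorem 4). For suitable random covariance matrices, no asymptotically calibrated rule with bounded output covariance improves on the unweighted average. The product rule can have calibration error tending to one with only two sites.

The lower bounds use reports that satisfy the assumptions exactly, so they are not caused by accumulating approximation errors.

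Section 2 studies the report of a single sub-dataset. Section 3 treats combination in a fixed dimension, and Section 4 lets the dimension diverge. Section 5 discusses the scope of the results. All proofs are in the Appendix.

## 2. Confidence Distributions for Sub-datasets

This section concerns one site, and the site index is dropped. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $\operatorname{col}(W)$ for the column space of $W$.

### 2.1. Joint Confidence Distributions

Let $\beta_0\in\mathbb R^p$ be the true parameter and let $Q$ be a random probability distribution on $\mathbb R^p$. For a contrast $a\ne0$, put
$$U_Q(a)=Q\{\xi:a^T\xi\le a^T\beta_0\}.$$
Following [14], we call $Q$ a *joint confidence distribution* if $U_Q(a)$ is uniform on $(0,1)$ for every fixed $a\ne 0$. The standard deviation of $a^T\xi$ under $Q$, possibly infinite, is denoted by $\operatorname{sd}_Q(a)$.

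A *normal report* is a random pair $(\hat\beta,V)$ with $V$ positive definite. It stands for the distribution $N(\hat\beta,V)$. We call the report *$q$-exact for $\beta_0$* if, for every fixed $q\times p$ matrix $H$ of rank $q$,
$$H\hat\beta\mid HVH^T\ \sim\ N(H\beta_0,\ HVH^T).\tag{1}$$
This is the usual model of meta-analysis, imposed on each $q$-dimensional marginal. It is an exact and conditional form of the conclusion of Theorem 1 in [15]. A $q$-exact report is also $q'$-exact for $q'<q$, and it is a joint confidence distribution. We call a $p$-exact report *ideal*.

### 2.2. Examples

**Example 1.** Gaussian linear model. If the error variance is known, the least squares estimator and its covariance matrix form an ideal report.

**Example 2.** Location model. Let $Q^0$ have a density, and observe $y=\beta_0-\xi'$ with $\xi'\sim Q^0$. The translate of $Q^0$ by $y$ is a joint confidence distribution, by the probability integral transform of $a^T\xi'$.

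**Example 3.** A line that misses the parameter. Let $(e,w)$ be a uniformly distributed orthonormal pair. Given this pair, let $Q$ be the law of $\beta_0+e+Cw$, with $C$ standard Cauchy. The vector $(a^Te,a^Tw)$ is spherically symmetric, so $a^Te/|a^Tw|$ is standard Cauchy and $U_Q(a)$ is uniform. Yet the support of $Q$ is always at distance one from $\beta_0$.

### 2.3. Finite Sample Property

In Example 3 the distribution is wrong only in directions that depend on the data. Our first theorem shows that normality and the strong condition (1) do not prevent this. Let $g\sim N(0,I_p)$ and $z\sim N(0,I_q)$, and let $W$ be a $p\times q$ matrix with $N(0,\tau^2)$ entries, all independent. Write $\mathsf P_\tau$ for the law of
$$\hat\beta=g+Wz,\qquad V=I_p+WW^T.\tag{2}$$
This report is ideal for the parameter value $0$.

**Theorem 1.** *Let $1\le q<p$, $\beta_0\in\mathbb R^p$ and $\varepsilon>0$. For all sufficiently large $\tau$, there is a normal report that is $q$-exact for $\beta_0$ and whose law is within total variation distance $\varepsilon$ of $\mathsf P_\tau$.*

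The report (2) claims unit variance on a subspace of dimension $p-q$, however large $\tau$ is. By Theorem 1, nearly the same report is $q$-exact for a parameter as distant as we please.

## 3. Combined Estimation and Inference

Now consider reports $(\hat\beta_k,V_k)$, $k\in\{1,\dots,K\}$. We use the following conditions.

(C1) The reports are independent and concern the same $\beta_0$.

(C2) Every report is $q$-exact for $\beta_0$.

(C3) For every $k$, $I_p\preceq V_k\preceq\kappa I_p$, and $(\hat\beta_k-\beta_0)^TV_k^{-1}(\hat\beta_k-\beta_0)\sim\chi^2_p$ conditionally on $V_k$.

Condition (C3) is needed only in Section 4.

A *rule* is a measurable map from the reports and an independent random seed to a probability distribution $Q$ on $\mathbb R^p$. The output need not be normal. A rule is *$\delta$-calibrated* under given conditions if
$$\sup_{0\le u\le1}|\Pr\{U_Q(a)\le u\}-u|\le\delta$$
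for every $\beta_0$, every $a\neq0$, and every law of the reports that satisfies the conditions. The smallest such $\delta$ is its *calibration error*.

Let $\sigma_k(a)=(a^TV_ka)^{1/2}$, and order these numbers as $\sigma_{(1)}(a)\le\dots\le\sigma_{(K)}(a)$. Define
$$s_j(a)=\Big\{\sum_{i=j}^K\sigma_{(i)}^{-2}(a)\Big\}^{-1/2}.$$
Under (C1) and (C2), inverse variance weighting gives an exact confidence distribution for any single contrast, with standard deviation $s_1(a)$. The quantity $s_j(a)$ is the same formula with the $j-1$ most precise sites deleted.

We first settle the question of [14]. The recipes considered there apply one function $f$ to the $K$ marginal distribution functions.

**Proposition 1.** *Let $p\ge2$. Let $f:[0,1]^K\to[0,1]$ be continuous on $(0,1)^K$ and map independent uniform variables to a uniform variable. Suppose that, for all independent joint confidence distributions $Q_1,\dots,Q_K$ with densities, there is almost surely a probability distribution $Q$ such that*
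$$Q(A)=f\{Q_1(A),\dots,Q_K(A)\}\quad\text{for every closed half-space }A.$$
*Then, for some $k$, $f(u)=u_k$ on $(0,1)^K$.*

A useful rule must therefore work with several contrasts together. The following one selects finitely many directions from the reports. In each direction it ignores the sites that had too much influence on the selection.

Let $v_{k,i}$ be the $i$th column of $V_k^{1/2}$. Consider every set $B$ of $p-1$ labels $(k,i)$ whose vectors are linearly independent. Let $b_B$ be a unit vector orthogonal to these vectors. Let $\mathcal K_B$ be the set of sites with fewer than $q$ labels in $B$. This set omits at most $\lfloor(p-1)/q\rfloor=r-1$ sites, where $r=\lceil p/q\rceil$. For $K\ge r$, put
$$s_B=\Big\{\sum_{k\in\mathcal K_B}\sigma_k^{-2}(b_B)\Big\}^{-1/2},\qquad \hat\gamma_B=s_B^2\sum_{k\in\mathcal K_B}\frac{b_B^T\hat\beta_k}{\sigma_k^2(b_B)}.$$
The combined estimator $\tilde\beta$ is the minimizer of smallest norm of
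$$\beta\mapsto\max_B\ |\hat\gamma_B-b_B^T\beta|/s_B.\tag{3}$$

**Theorem 2.** *Assume (C1), (C2) and $K\ge r=\lceil p/q\rceil$.*

*(a) For $0<\alpha\le1/2$, with probability at least $1-\alpha$,*
$$|a^T(\tilde\beta-\beta_0)|\le6p^2\{\log(pK/\alpha)\}^{1/2}\,s_r(a)\quad\text{simultaneously for all }a\ne0.$$

*(b) For $0<\delta<1$, there is a $\delta$-calibrated rule with normal output such that, for all reports and all $a\ne0$,*
$$\operatorname{sd}_Q(a)\le6p^{5/2}\delta^{-1}\{\log(2pK/\delta)\}^{1/2}\,s_r(a).$$

Theorem 2 obtains simultaneous inference for all contrasts from marginal validity, with no condition on the covariance matrices. For fixed $p$ and sites of comparable precision, $s_r(a)$ decreases at the usual rate $K^{-1/2}$. The next theorem shows that the number of deleted sites cannot be reduced.

**Theorem 3.** *Let $j\ge1$, $jq<p$ and $K\ge j+q$. Consider any rule that is $\delta$-calibrated under (C1) and (C2). For all $L<\infty$ and $\varepsilon>0$, there are nonrandom matrices $V_1,\dots,V_K$ and contrasts $a_1,\dots,a_p$ with the following property. When $\hat\beta_k\sim N(0,V_k)$ independently,*
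$$\Pr\Big\{\max_{i\le p}\frac{\operatorname{sd}_Q(a_i)}{\sigma_{(j)}(a_i)}>L\Big\}\ge1-2\delta-\varepsilon.$$

The loss in Theorem 3 occurs at ideal reports with nonrandom covariance matrices. Since $s_j(a)\le\sigma_{(j)}(a)$, the theorem excludes a guarantee in terms of either quantity. Its proof uses calibration only for identically distributed reports.

**Corollary 1.** *Let $0<\delta<1/2$. Call $j\in\{1,\dots,K\}$ attainable if some rule is $\delta$-calibrated under (C1) and (C2) and satisfies $\operatorname{sd}_Q(a)\le Ls_j(a)$ for all reports and contrasts, with a finite constant $L$.*

*(a) If $K\ge\lceil p/q\rceil+q-1$, then $j$ is attainable if and only if $j\ge\lceil p/q\rceil$.*

*(b) If $q=1$, then for every $K$, $j$ is attainable if and only if $j\ge\min(p,K)$.*

**Remark 1.** For $q=1$, normality of the reports is not essential. Theorem 2 holds for arbitrary independent joint confidence distributions with means $\hat\beta_k$ and finite nonsingular covariance matrices $V_k$. Its factors are then replaced by larger ones that depend only on $p$, $K$ and $\alpha$ or $\delta$. Hence the threshold $\min(p,K)$ is also sharp for that class.

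## 4. Diverging Dimension with Bounded Spectra

Theorem 3 uses badly conditioned matrices and reports whose confidence ellipsoids are invalid. Condition (C3) removes both features. We take $q=1$ and compare the product rule with the unweighted average. The product rule returns $N(\hat\beta_{\rm prod},V_{\rm prod})$, where
$$V_{\rm prod}=\Big(\sum_kV_k^{-1}\Big)^{-1},\qquad\hat\beta_{\rm prod}=V_{\rm prod}\sum_kV_k^{-1}\hat\beta_k.$$
The average returns $N(\bar\beta,V_{\rm ave})$, where $\bar\beta=K^{-1}\sum_k\hat\beta_k$ and $V_{\rm ave}=K^{-2}\sum_kV_k$. Conditioning on $\sigma_1(a),\dots,\sigma_K(a)$ shows that the average is $0$-calibrated under (C1) and (C2).

For even $n$, consider the random $n\times n$ matrix
$$I_n+\lambda P,\tag{4}$$
where $P$ is a uniformly distributed orthogonal projection of rank $n/2$, and $\lambda$ is independent and uniform on $[\lambda_0,\kappa-1]$. When $n$ divides $p$, let $\mathsf P$ be the law of $K$ independent ideal reports for $\beta_0=0$ whose covariance matrices are block diagonal with independent blocks (4). Put $\rho=(1+\kappa)/(2K)$. Under $\mathsf P$, the error $|\bar\beta|^2/p$ of the average converges in probability to a limit that is at most $\rho$.

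**Theorem 4.** *For $\kappa>1$ and $0<\eta<1$, there are $n$ and $\lambda_0\in[(\kappa-1)/2,\kappa-1)$ with the following property. Fix $K$, $\alpha\in(0,1)$ and $M<\infty$, and let $p\to\infty$ through multiples of $n$. Uniformly over rules that are $\delta$-calibrated under (C1)–(C3) with $q=1$,*
$$\mathsf P\big[Q\{\xi:|\xi|^2\le(1-\eta)\rho p\}\ge1-\alpha\big]\le\alpha+\delta+o(1),\tag{5}$$
$$\mathsf P\big\{|\operatorname{mean}(Q)|^2\le(1-\eta)\rho p,\ \|\operatorname{cov}(Q)\|\le M\big\}\le\delta+o(1).\tag{6}$$

**Corollary 2.** *Let $\kappa>1$ and $c_\kappa=(1+\kappa)^2/(4\kappa)$. Assume (C1)–(C3) with $q=1$.*

*(a) For every $K\ge2$, the calibration error of the product rule tends to one along a sequence of dimensions.*

*(b) One always has $V_{\rm ave}\preceq c_\kappa V_{\rm prod}$. Conversely, fix $\eta$ and a sufficiently large $K$, and let $p\to\infty$ as in Theorem 4. Every $\delta$-calibrated rule with $\|\operatorname{cov}(Q)\|\le M$ satisfies*
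$$\mathsf P\big\{|\operatorname{mean}(Q)|^2\ge(1-2\eta)\,c_\kappa|\hat\beta_{\rm prod}|^2\big\}\ge1-\delta-o(1).$$

At ideal reports, $\hat\beta_{\rm prod}$ is the efficient generalized least squares estimator. Thus $1/c_\kappa$ is the best worst-case efficiency of asymptotically calibrated rules with bounded output covariance, as $p\to\infty$ and then $K\to\infty$. It is known that estimated weights can be correlated with the errors and can do worse than equal weights [1]. Theorem 4 shows that, for this class of reports, no correction computed from the reports recovers the gain from weighting.

**Remark 2.** The reports constructed in the proof of Theorem 4 also have asymptotically normal marginals of every fixed dimension. For fixed $q'$ and any sequence of $q'\times p$ matrices $H$ with orthonormal rows, $(HV_kH^T)^{-1/2}H(\hat\beta_k-\beta_0)$ converges in law to $N(0,I_{q'})$.

## 5. Discussion

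Scalar confidence distributions can be combined on the strength of their validity. For joint confidence distributions with exact low-dimensional marginals, validity supports strictly less, and Corollaries 1 and 2 measure the difference. A center that fixes a $q$-dimensional target in advance can multiply the corresponding marginal densities and remain exact. A center that wants one efficient joint distribution needs further knowledge of how each reported covariance matrix depends on the estimation error.

Our lower bounds concern rules that rely only on the stated conditions. The unfavorable reports are not derived from a generalized linear model, so they do not contradict efficiency results that use such a model, including the fixed-$q$ theorem of [15].

Several questions remain. The estimator (3) solves a linear program indexed by up to $(pK)^{p-1}$ sets, and we do not claim that the factors in Theorem 2 are optimal. We have not determined whether part (b) of that theorem has a version with $\delta=0$. Corollary 1 leaves open some cases with $q>1$ and small $K$. The analogue of $c_\kappa$ for exact marginals of dimension $q\ge2$ is also unknown to us.

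## Appendix: Proofs

Theorem 1 rests on the following lemma. It says that $q$-dimensional projections cannot distinguish a constant vector from a suitable vector field with values in $\operatorname{col}(W)$. This is a nonuniqueness statement of the kind familiar from integral geometry [5]. Let $\varphi$ be the standard normal density on $\mathbb R^{p\times q}$.

**Lemma 1.** *For every $a\in\mathbb R^p$ there is an integrable $m:\mathbb R^{p\times q}\to\mathbb R^p$, with $m(W)\in\operatorname{col}(W)$, such that*
$$\int G(HW)\,Hm(W)\,dW=Ha\int G(HW)\,\varphi(W)\,dW\tag{7}$$
*for every $q\times p$ matrix $H$ of rank $q$ and every bounded measurable $G:\mathbb R^{q\times q}\to\mathbb R$.*

**Proof.** Multiplying $H$ on the left by an invertible matrix does not change the claim, so assume $HH^T=I_q$. For $X\in\mathbb R^{q\times q}$, write $S=X^TX$.

Suppose that the rows of $W$ are independent $N(0,\Lambda^{-1})$. Then so are the rows of $X=HW$, and $E(W^Ta\mid X)=X^THa$. Hence, for $G$ of polynomial growth,
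$$\Big\{\frac{\det\Lambda}{(2\pi)^q}\Big\}^{(p-q)/2}\int G(HW)\,W^Ta\,e^{-\operatorname{tr}(\Lambda W^TW)/2}\,dW=\int G(X)\,X^THa\,e^{-\operatorname{tr}(\Lambda S)/2}\,dX.$$
By differentiating in the entries of $\Lambda$ at $\Lambda=I_q$, we can multiply each coordinate of the right integrand by any polynomial in $S$. Use the entries of the adjugate $\operatorname{adj}(S)$. This gives a function $c_0:\mathbb R^{p\times q}\to\mathbb R^q$, equal to $\varphi$ times a polynomial and independent of $H$, such that
$$\int G(HW)\,c_0(W)\,dW=\int G(X)\operatorname{adj}(S)X^THa\,e^{-\operatorname{tr}S/2}\,dX.$$
Since $X\operatorname{adj}(S)X^T=(\det S)I_q$, the integrable field $m_0(W)=Wc_0(W)$ satisfies
$$\int G(HW)\,Hm_0(W)\,dW=Ha\int G(X)(\det S)\,e^{-\operatorname{tr}S/2}\,dX.$$

It remains to remove the factor $\det S$. For $Y\in\mathbb R^{q\times2}$, put
$$A=(I_q+YY^T)^{1/2},\qquad m_Y(W)=(\det A)^{p-q-2}\,m_0(WA).$$
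Then $m_Y(W)\in\operatorname{col}(W)$ and $\|m_Y\|_1=(\det A)^{-q-2}\|m_0\|_1$. Changing variables on both sides gives
$$\int G(HW)\,Hm_Y(W)\,dW=Ha\int G(X)(\det S)\,e^{-\operatorname{tr}S/2}\,e^{-\operatorname{tr}(Y^TSY)/2}\,dX.\tag{8}$$
For nonsingular $S$, we have $\int e^{-\operatorname{tr}(Y^TSY)/2}dY=(2\pi)^q/\det S$. Integrating $(\det S)e^{-\operatorname{tr}(A^2S)/2}$ over $X$ and $Y$ in the two possible orders therefore gives
$$\int(\det A)^{-q-2}dY\cdot\int(\det S)e^{-\operatorname{tr}S/2}dX=(2\pi)^q\int e^{-\operatorname{tr}S/2}dX<\infty.$$
So $m=(2\pi)^{-q-q^2/2}\int m_Y\,dY$ is integrable, and integrating (8) over $Y$ yields (7). ∎

**Proof of Theorem 1.** Put $a=-\beta_0$. We construct a density for $(g,z,W)$ and use the report $(\beta_0+g+Wz,\ I_p+WW^T)$. Let $\phi_p$ and $\phi_q$ be the standard normal densities on $\mathbb R^p$ and $\mathbb R^q$. For any function $F$ of $W$, write $F_\tau(W)=\tau^{-pq}F(W/\tau)$. The report has law $\mathsf P_\tau$ under the density
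$$f^*(g,z,W)=\phi_p(g-a)\phi_q(z)\varphi_\tau(W).$$

Choose smooth compactly supported functions $0\le\gamma\le\phi_p$ and $0\le\zeta\le\phi_q$ with $\int\gamma\int\zeta\ge1-\varepsilon$. Set $\Gamma(g)=-\int_0^1\gamma(g-ta)\,dt$, so that $a^T\nabla\Gamma(g)=\gamma(g-a)-\gamma(g)$. By compactness of the supports, there is a constant $C$ such that
$$|\Gamma(g)|\,|\nabla\zeta(z)|+|\nabla\Gamma(g)|\,\zeta(z)\le C\phi_p(g)\phi_q(z).$$

Take $m$ from Lemma 1. Let $v$ be its restriction to the set where the smallest singular value of $W$ is below a positive threshold. Choose the threshold so small that $C\|v\|_1\le\varepsilon$. Off this set, $m(W)=Wc(W)$ with $|c|$ bounded by a constant times $|m|$. Setting $c=0$ on the set, we have $m=Wc+v$ with $c$ integrable, and hence $m_\tau=\tau^{-1}Wc_\tau+v_\tau$. Define
$$D(g,z,W)=\{\gamma(g-a)-\gamma(g)\}\zeta\varphi_\tau-\tau^{-1}\Gamma\,c_\tau^T\nabla\zeta-\zeta\,v_\tau^T\nabla\Gamma .$$

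Let $T(g,z,W)=F\{H(g+Wz),HW\}$, with $F$ smooth and compactly supported. Then $\nabla_zT=W^T\nabla_gT$. Integration by parts in $g$ and $z$ gives
$$\int TD=-\int\Gamma(g)\zeta(z)\{a\varphi_\tau(W)-m_\tau(W)\}^T\nabla_gT.$$
For fixed $(g,z)$, the vector $\nabla_gT$ is $H^T$ times a bounded function of $HW$. The integral over $W$ therefore vanishes by (7), rescaled. Thus the image of the signed density $D$ under $(H(g+Wz),HW)$ is zero for every $H$. In particular, $\int D=0$.

Put $R=C(\tau^{-1}|c_\tau|+|v_\tau|)$. For large $\tau$ we have $\int R\le2\varepsilon$. Define
$$f=\frac{\phi_p\phi_q(\varphi_\tau+R)+D}{1+\int R}.$$
By the choice of $C$,
$$f\ge\frac{\gamma(g-a)\zeta(z)\varphi_\tau(W)}{1+\int R}\ge0,$$
so $f$ is a probability density. The middle expression is also at most $f^*$, and its mass is at least $1-3\varepsilon$. Hence $f$ and $f^*$ are within total variation distance $3\varepsilon$.

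Under $f$, the pair $(H(g+Wz),HW)$ has the law that it would have if $g$ and $z$ were independent standard normal vectors, independent of $W$. So $H(g+Wz)\mid HW\sim N(0,HVH^T)$. Since $HVH^T$ is a function of $HW$, (1) follows. Replacing $\varepsilon$ by $\varepsilon/3$ finishes the proof. ∎

**Proof of Proposition 1.** We reduce the claim to the functional equation behind McConway's characterization of linear opinion pools [11]. Take $\beta_0=0$ and noncollinear points $x_1=0,x_2,x_3$. Choose affine functions $\ell_1,\ell_2,\ell_3$ that sum to one and satisfy $\ell_i(x_l)=1\{i=l\}$. Choose $t>0$ so that each changes by less than $1/4$ over distance $2t$.

Let $u^1,u^2,u^3\in(0,1)^K$ sum to the vector $\mathbf 1$. Let $Q_k^0$ spread mass $u_k^l$ uniformly over the ball of radius $t$ about $x_l$, and form $Q_k$ as in Example 2. With positive probability, all $K$ translations have length at most $t$. On this event,
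$$Q_k(\ell_l\ge1/4)=Q_k(\ell_l\ge3/4)=u_k^l,\qquad Q_k(\ell_l\le-1/2)=0.$$
Let $Q$ be a compatible distribution. Letting a half-space recede to infinity gives $f(0)=0$, so $Q(\ell_l\le-1/2)=0$.

The three sets $\{\ell_l\ge1/4\}$ cover $\mathbb R^p$. Any two of the sets $\{\ell_l\ge3/4\}$ meet only where the third function is at most $-1/2$. Hence $f(u^1)+f(u^2)+f(u^3)=1$.

Write $u^3=\mathbf 1-u^1-u^2$ and take mixed derivatives in $u^1$ and $u^2$, in the sense of distributions. The Hessian of $f$ vanishes, so $f(u)=c+w^Tu$ on $(0,1)^K$, with $3c+\sum w_k=1$. A uniform output has mean $1/2$, which gives $c=0$ and $\sum w_k=1$. Nonnegativity of $f$ gives $w_k\ge0$. The variance $1/12$ gives $\sum w_k^2=1$. So exactly one weight is nonzero, and it equals one. ∎

**Proof of Theorem 2.** The proof combines a union bound of the sample compression type [6] with the decomposition of a vector into sign-conformal elementary vectors [12].

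*Step 1: the selected directions.* Fix a label set $B$, and let $n_k$ be its number of labels from site $k$. On the event that its vectors are linearly independent, put $Z_k=b_B^T(\hat\beta_k-\beta_0)/\sigma_k(b_B)$.

The sites with $n_k=0$ are independent of $b_B$. If there are any, then by (1) the standardized error $Z_0$ of their inverse variance weighted mean is standard normal, conditionally on the other sites.

Suppose that $1\le n_k<q$. The vectors of $B$ from the other sites have an orthogonal complement of dimension $n_k+1\le q$. This subspace contains $b_B$ and is independent of site $k$. Let the rows of $H$ be a basis of it. The Cauchy–Schwarz inequality gives
$$Z_k^2\le(\hat\beta_k-\beta_0)^TH^T(HV_kH^T)^{-1}H(\hat\beta_k-\beta_0).$$
Conditionally on the other sites, the right side is $\chi^2_{n_k+1}$.

There are at most $(pK)^{p-1}$ sets $B$, and each contributes at most $p$ such variables. Use $\Pr\{\chi_q>q^{1/2}+(2x)^{1/2}\}\le e^{-x}$ with $x=p\log(pK/\alpha)$. With probability at least $1-\alpha$, all these variables are at most $t=3\{p\log(pK/\alpha)\}^{1/2}$ in absolute value.

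The quantity $(\hat\gamma_B-b_B^T\beta_0)/s_B$ is a linear combination of at most $p$ of them, with squared coefficients summing to one. Its absolute value is therefore at most $p^{1/2}t$. Since $\tilde\beta$ minimizes (3),
$$|b_B^T(\tilde\beta-\beta_0)|\le2p^{1/2}t\,s_B\quad\text{for all }B.\tag{9}$$

*Step 2: an arbitrary contrast.* Given $a\neq0$, choose signs $\epsilon_{k,i}$ such that $a$ lies in the cone
$$\{b:\epsilon_{k,i}v_{k,i}^Tb\ge0\text{ for all }k,i\}.$$
This polyhedral cone contains no line, because $V_1$ is nonsingular. Each extreme ray has $p-1$ linearly independent active constraints, so it is spanned by some $\pm b_B$. By Carathéodory's theorem, $a=\sum_lc_lb_{B_l}$, with at most $p$ terms, each nonzero and in the cone.

For each $(k,i)$, the numbers $v_{k,i}^T(c_lb_{B_l})$ have a common sign and sum to $v_{k,i}^Ta$. Since $\sigma_k^2(b)=\sum_i(v_{k,i}^Tb)^2$, it follows that $\sigma_k(c_lb_{B_l})\le\sigma_k(a)$ for all $k$ and $l$. The set $\mathcal K_{B_l}$ omits at most $r-1$ sites, so
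$$|c_l|s_{B_l}\le\Big\{\sum_{k\in\mathcal K_{B_l}}\sigma_k^{-2}(a)\Big\}^{-1/2}\le s_r(a).$$
With (9), this gives $|a^T(\tilde\beta-\beta_0)|\le2p^{3/2}t\,s_r(a)$, which is (a).

*Step 3: a joint distribution.* Take $\alpha=\delta/2$, and let $\Lambda$ be the factor in (a). The set
$$\mathcal D=\{x:|a^Tx|\le\Lambda s_r(a)\text{ for all }a\neq0\}$$
is a symmetric convex body. By John's ellipsoid theorem, its enclosing ellipsoid of least volume, $\mathcal E=\{x:x^T\Sigma^{-1}x\le1\}$, satisfies $\mathcal D\subset\mathcal E\subset p^{1/2}\mathcal D$. Thus $a^T\Sigma a\le p\Lambda^2s_r^2(a)$.

Put $V_*=\Sigma/\delta^2$, draw $Z\sim N(0,I_p)$ independently, and return $Q=N(\tilde\beta+V_*^{1/2}Z,V_*)$. The bound on $\operatorname{sd}_Q$ holds. When $\tilde\beta-\beta_0\in\mathcal D$, the laws $N(\tilde\beta,V_*)$ and $N(\beta_0,V_*)$ are within total variation distance $\delta/(2\pi)^{1/2}\le\delta/2$. By (a), the output report is within distance $\delta$ of the ideal report $(\beta_0+V_*^{1/2}Z,V_*)$. Hence the rule is $\delta$-calibrated. ∎

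**Proof of Remark 1.** Fix $b$. If $|b^T(\hat\beta_k-\beta_0)|>t\sigma_k(b)$, Chebyshev's inequality places $U_{Q_k}(b)$ within $t^{-2}$ of $0$ or $1$. This has probability at most $2t^{-2}$. For $q=1$, every site in $\mathcal K_B$ is independent of $b_B$. A union bound with $t^2=2K(pK)^{p-1}/\alpha$ gives (9), with $K^{1/2}t$ in place of $p^{1/2}t$. Steps 2 and 3 are unchanged. ∎

**Proof of Theorem 3.** Let $\mathsf P_0$ be the law of $K$ independent reports (2). Put $E_k=\operatorname{col}(W_k)$ and $E_J=\sum_{k\in J}E_k$, with $E_\emptyset=\{0\}$. The law of these subspaces does not depend on $\tau$.

We first show that $\bigcap_{|J|=j}E_J=\{0\}$ almost surely. Let $|J|<j$, and condition on $E_J$. The quotient $\mathbb R^p/E_J$ has dimension greater than $q$. The images of $E_l$, $l\notin J$, are independent subspaces of dimension at most $q$, and each misses any given nonzero vector almost surely. Each new image therefore lowers the dimension of a nonzero intersection of the earlier ones. There are $K-|J|\ge q+1$ images, so $\bigcap_{l\notin J}E_{J\cup\{l\}}=E_J$. Downward induction on $|J|$ proves the claim.

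Consequently the spaces $E_J^\perp$, $|J|=j$, span $\mathbb R^p$. As a measurable function of $(E_k)$, choose a basis of unit vectors $a_1,\dots,a_p$, each lying in one of these spaces. Then $\sigma_{(j)}(a_i)=1$. Write the first coordinate vector as $u=\sum_ic_ia_i$. Choose $C$, independent of $\tau$, such that $\mathsf P_0(\sum_i|c_i|>C)\le\varepsilon$. On the event
$$\mathcal G=\Big\{\max_i\operatorname{sd}_Q(a_i)\le L,\ \sum_i|c_i|\le C\Big\},$$
Minkowski's inequality gives $\operatorname{sd}_Q(u)\le CL$.

Let $N=\lceil1/\varepsilon\rceil$ and $\Delta=3CL\varepsilon^{-1/2}$. For $l\in\{1,\dots,N\}$, put $U_l=Q\{u^T\xi\le l\Delta\}$. By Chebyshev's inequality, on $\mathcal G$ at most one $U_l$ lies in $(\varepsilon,1-\varepsilon)$.

By Theorem 1, for large $\tau$ and every $l\le N$, there is a report that is $q$-exact for $l\Delta u$ and within distance $\varepsilon/K$ of $\mathsf P_\tau$. Apply calibration to $K$ independent copies of it, and then return to $\mathsf P_0$. This gives
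$$\mathsf P_0(\varepsilon<U_l<1-\varepsilon)\ge1-2\delta-3\varepsilon.$$
Averaging over $l$ yields $1-2\delta-3\varepsilon\le\mathsf P_0(\mathcal G^c)+1/N$. Hence
$$\mathsf P_0\{\max_i\operatorname{sd}_Q(a_i)>L\}\ge1-2\delta-5\varepsilon.$$
The same bound holds conditionally on some value of $(W_1,\dots,W_K)$. That value fixes the $V_k$ and the $a_i$, and leaves $\hat\beta_k\sim N(0,V_k)$ independently. Replace $\varepsilon$ by $\varepsilon/5$. ∎

**Proof of Corollary 1.** When $K\ge r$, Theorem 2 gives attainability for $j\ge r$. Returning the first report attains $j=K$. Theorem 3 excludes all the remaining values in (a) and (b). ∎

**Proof of Theorem 4.** We perturb each block in a way that preserves exactness, and hide the perturbations behind random signs. Priors of this kind are standard in minimax lower bounds [17].

*Step 1: a matrix function that contrasts cannot detect.* Let $V$ be the block (4), and let $b\in\mathbb R^n$ be a unit vector. Then $x=b^TPb$ has the $\mathrm{Beta}(n/4,n/4)$ law. For smooth $G$, evaluated at $b^TVb=1+\lambda x$, integration by parts gives
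$$E\{x(1-x)\partial_xG+(n/4)(1-2x)G\mid\lambda\}=0.$$
Also $x\partial_xG=\lambda\partial_\lambda G$. Multiply by a smooth function $0\le\psi(\lambda)\le1$ with compact support in $(\lambda_0,\kappa-1)$, and integrate by parts in $\lambda$. The result is $E\{b^TFb\,G(b^TVb)\}=0$, where
$$F=\frac{\kappa-1}{\kappa+1}\Big\{\psi(\lambda)(I_n-2P)-\frac4n(\lambda\psi)'(\lambda)(I_n-P)\Big\}.$$
The vector $E\{Fb\,G(b^TVb)\}$ is invariant under orthogonal maps that fix $b$, so it is a multiple of $b$. Hence
$$E\{Fb\,G(b^TVb)\}=0.\tag{10}$$

*Step 2: exact perturbations.* Let $e\mid V\sim N(0,V)$, with density $\phi_V$. Take a smooth compactly supported function $\chi$, and put
$$\Psi_V(e)=\chi(e^TV^{-1}e)\phi_V(e),\qquad h(e,V)=\frac{F\nabla\Psi_V(e)}{\phi_V(e)}=-(\chi-2\chi')FV^{-1}e.$$
The function $h$ is odd in $e$, and both $h$ and its derivative in $e$ are bounded. For smooth compactly supported $T$,
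$$E\{h\,T(b^Te,b^TVb)\}=-E\Big\{Fb\int\partial_1T(b^Te,b^TVb)\,\Psi_V(e)\,de\Big\}.$$
By elliptical symmetry, the inner integral is a smooth function of $b^TVb$. So the expression vanishes by (10).

For $\omega\in\{-1,1\}^n$ and small $t>0$, reweight the law of $(e,V)$ by $1+t\omega^Th$. We have shown that this preserves the law of $(b^Te,b^TVb)$ for every $b$. Since $h$ is odd, it also preserves the law of $(e^TV^{-1}e,V)$. Thus the reweighted report $(t\omega+e,V)$ is $1$-exact for $t\omega$ and satisfies (C3). Both properties pass to reports made of independent blocks, because conditionally normal errors add, as do independent chi-squared variables.

Relative to the ideal block for $0$, this report has likelihood ratio
$$\exp\big(t\omega^TV^{-1}\hat\beta-t^2\omega^TV^{-1}\omega/2\big)\{1+t\omega^Th(\hat\beta-t\omega,V)\}=1+t\omega^TS+O(t^2),\tag{11}$$
where $S=V^{-1}\hat\beta+h(\hat\beta,V)$. Here and below, remainders are bounded in every finite moment under the ideal law. By oddness, $ES=0$.

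Now choose, in this order, $\lambda_0$ close to $\kappa-1$, $\psi$ equal to one on most of its interval, $n$ large, and $\chi$ equal to one on a long interval with $0\le\chi\le1$ and $|\chi'|\le1$. The first three choices make $E\|F-\{I_n-2V/(1+\kappa)\}\|^2$ as small as we wish. The last makes $E|h+FV^{-1}e|^2$ as small as we wish. So $n^{-1}E|S-2e/(1+\kappa)|^2$ can be made arbitrarily small. Since $E|e|^2\le n(1+\kappa)/2$, we can arrange that
$$E|S|^2\le(1+\eta)\,2n/(1+\kappa).\tag{12}$$
These choices depend only on $\kappa$ and $\eta$.

*Step 3: hidden signs.* Let $p=nN$ and $t=N^{-1/3}$. Draw $\omega$ uniformly from $\{-1,1\}^p$ and set $\beta_0=t\omega$. Given $\omega$, let all $K$ sites report independently, using in each block the law of Step 2 with the corresponding part of $\omega$. For every value of $\omega$, conditions (C1)–(C3) hold.

By (11), the likelihood ratio of the $K$ reports in block $l$ is $1+t\omega_l^TT_l+O(t^2)$, where $T_l$ is a sum of $K$ independent copies of $S$. Its average over $\omega_l$ is $1+O(t^2)$, so its chi-squared divergence from the ideal law is $O(t^4)$. Since $Nt^4\to0$, the marginal law of all the reports is within total variation distance $o(1)$ of $\mathsf P$.

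Given the reports, the blocks $\omega_l$ are independent. The reciprocals of the likelihood ratios in (11) have bounded moments for small $t$. Hence the posterior mean $\mu$ of $\omega$ has blocks $\mu_l=tT_l+O(t^2)$. By (12) and the law of large numbers,
$$|\mu|^2\le\{1+\eta+o_p(1)\}\,t^2p/\rho.$$
This holds under $\mathsf P$, and therefore also under the marginal law.

Let $x\in\mathbb R^p$ be any randomized function of the reports. On the event $|x|^2\le(1-\eta)\rho p$, we have $\mu^Tx\le\{1-\eta^2+o_p(1)\}^{1/2}tp$. On the same event, the posterior variance of $\omega^Tx$ is at most $n|x|^2=O(p)$. Moreover, $\omega^T\beta_0=tp$ and $t^2p\to\infty$. Chebyshev's inequality gives, uniformly in the choice of $x$,
$$\Pr\big\{|x|^2\le(1-\eta)\rho p,\ \ \omega^T(x-\beta_0)>-\eta^2tp/4\big\}\to0.\tag{13}$$

Put $U=U_Q(\omega)$. Conditionally on $\omega$ this contrast is fixed, so calibration gives $\Pr(U>1-\alpha')\le\alpha'+\delta$ for every $\alpha'\in(0,1)$.

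Apply (13) to a draw $x$ from $Q$. This shows that $U\ge Q\{|\xi|^2\le(1-\eta)\rho p\}-o_p(1)$. Letting $\alpha'$ decrease to $\alpha$ proves (5).

Next apply (13) to the mean of $Q$, taken to be zero if it does not exist. On the event in (6), outside a set of vanishing probability, Chebyshev's inequality gives $1-U\le16M/(\eta^4t^2p)$, which tends to zero. Letting $\alpha'$ decrease to $0$ proves (6). ∎

**Proof of Corollary 2.** Under $\mathsf P$, $|\hat\beta_{\rm prod}|^2/p$ converges in probability to $\nu_K=n^{-1}E\operatorname{tr}(\sum_kV_k^{-1})^{-1}$. In this formula and in the proof of (a), the $V_k$ denote independent blocks (4).

(a) Put $\Delta=V_1-V_2$. Then $E\operatorname{tr}\Delta^2\ge n\lambda_0^2/2\ge n(\kappa-1)^2/8$. The linear unbiased estimator $\bar\beta-\Delta(\hat\beta_1-\hat\beta_2)/(2\kappa K)$ has mean squared error at most $n\rho-E\operatorname{tr}\Delta^2/(2\kappa K^2)$ per block. By the Gauss–Markov theorem,
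$$\nu_K\le\rho-(\kappa-1)^2/(16\kappa K^2).$$
Choose $\eta$ so small that the right side is below $(1-\eta)\rho$. With $M=\kappa$, the event in (6) then has probability tending to one for the product rule. Its calibration error must therefore tend to one.

(b) The first claim is the matrix Kantorovich inequality [10]. Indeed, $V_k+\kappa V_k^{-1}\preceq(1+\kappa)I$. With $A=K^{-1}\sum_kV_k^{-1}$, this gives
$$K^{-1}\sum_kV_k\preceq(1+\kappa)I-\kappa A\preceq c_\kappa A^{-1}.$$
For the converse, the law (4) does not depend on $K$, and $EV^{-1}\succeq\{(1+\kappa)/(2\kappa)\}I_n$. The law of large numbers and bounded convergence give $\limsup_KK\nu_K\le2\kappa/(1+\kappa)$. Hence $(1-2\eta)c_\kappa\nu_K<(1-\eta)\rho$ for large $K$, and (6) applies. ∎

**Proof of Remark 2.** Split $H$ into column blocks $H_l$. The characteristic function of $(H(\hat\beta_k-\beta_0),HV_kH^T)$ is a product over blocks. Step 2 above gives $Eh=0$ and $E(he^T)=0$. A Taylor expansion then shows that, at a fixed argument, the $l$th factor differs from its ideal value by $O\{t\operatorname{tr}(H_lH_l^T)\}$. The products differ by $O(tq')$, which tends to zero. The matrices $HV_kH^T$ lie in a compact set of positive definite matrices. So every subsequential limit is the law of an ideal $q'$-dimensional report for $0$, and the claim follows. ∎
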